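\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pre}{\mathrm{Prefix}}
\newcommand{\suf}{\mathrm{Suffix}}
\newcommand{\run}{\mathrm{run}}

\begin{document}

\begin{center}
{\Large\bf Reconstructing Strings from Substrings:\\[1mm]
Lower Bounds for Seed-and-Extend Algorithms with Few Phases}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A binary string of known length $n$ is hidden, and we may ask whether a word of our choice occurs in it. Counting shows that $n$ queries are needed to identify the string. Skiena and Sundaram showed that $n+O(\log n)$ suffice and asked whether the logarithmic term can be removed. Iwama, Teruyama and Tsuyama removed it on average, and also by a randomized algorithm with constant failure probability. These algorithms work in few \emph{phases}, each of which takes a confirmed substring and extends it in one direction. We prove that every deterministic algorithm with at most $n^{1/500}/2$ phases needs $n+\Omega(\log n)$ queries. For randomized algorithms with $O(\log n)$ phases and failure probability $\delta$, where $(\log n)^{171}\le\log(1/\delta)\le n$, we show that the optimal number of queries is $n+\Theta(\log\log(1/\delta))$. Two phases are enough to match both bounds up to a constant factor in the additive term. We prove no lower bound above $n$ for algorithms with arbitrarily many phases.
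\end{abstract}

\section{Introduction}

In sequencing by hybridization, a DNA molecule is identified by testing which probes bind to it. Skiena and Sundaram~\cite{SS95} modelled the adaptive form of this process as follows. An oracle holds a string $X$, and a query $Q$ is answered Yes or No according to whether $Q$ occurs in $X$. The task is to determine $X$ with few queries. Throughout this paper $X$ is binary and its length $n$ is known. Since $n$ queries are necessary, the quantity of interest is the \emph{overhead}, the number of queries minus $n$.

The algorithm of~\cite{SS95} finds the longest run of zeros by binary search and then extends it, first to the right and then to the left. Its overhead is $\log n+O(1)$, nearly all of it spent on the search. Skiena and Sundaram asked whether this term is needed. Iwama, Teruyama and Tsuyama~\cite{ITT18} obtained constant overhead on average. For every constant $\delta$, they also gave a randomized algorithm whose overhead is $O(1+\log(1/\delta))$ with probability $1-\delta$. It makes up for the cost of the search by finding a second seed or by exploiting repetitions. They asked whether it can be derandomized, and suggested that its failure probability can be improved.

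\medskip\noindent{\bf Our Contribution.}
We show how far either improvement can go for algorithms of this kind. In one \emph{phase}, an algorithm picks a confirmed substring, possibly empty, and keeps extending it in one direction. It may try any number of new symbols per query. The algorithms above have two phases, except the randomized one, which has $O(\log\log n)$ in expectation.

Our main result, Theorem~\ref{thm:main}, holds for every power of two $m$ between $\log n$ and $n^{1/500}$. It says that an algorithm limited to $m$ phases and overhead $\log m-17$ fails on more than a $2^{-m^{170}}$ fraction of all strings. This has three consequences.
\begin{itemize}
\item A deterministic algorithm with at most $n^{1/500}/2$ phases has overhead $\Omega(\log n)$. Up to a constant factor in the overhead, that many seeds are no better than one.
\item With $O(\log n)$ phases and $(\log n)^{171}\le\log(1/\delta)\le n$, the optimal overhead for failure probability $\delta$ is $\Theta(\log\log(1/\delta))$.
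\item With $O(\log n)$ phases and constant overhead, the failure probability is at least $2^{-O(\log^{170}n)}$, even for a uniformly random $X$.
\end{itemize}
To our knowledge these are the first unbounded lower bounds on the overhead for a class containing the algorithms of~\cite{SS95,ITT18}. They do not settle the question of~\cite{SS95} for unrestricted algorithms.

The proof starts from the threshold property used in~\cite{ITT18}. A given word almost surely occurs in a random string of length $2^\theta$ if it is much shorter than $\theta$, and almost surely does not if it is much longer. If $\theta$ can take any of $m$ values, an algorithm wastes about $\log m$ queries locating it. However, such a string is far longer than $n$, and each seed found in it gives away $\theta$ symbols for a single query. Our adversary therefore shortens the string while the algorithm runs, in a way that takes these gifts back. There may be $m$ seeds and the bound to be proved is only $\log m$, so the shortening must not lose even one bit per seed.

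\medskip\noindent{\bf Related Work.}
Richomme and Rosenfeld~\cite{RR23} reduced the deterministic overhead to $\lceil\frac12\log n\rceil+5$, again by finding a run and extending it in the two directions. For alphabets of size $\sigma$, there is a lower bound of roughly $\sigma n/4$~\cite{SS95}, which gives nothing beyond counting when $\sigma=2$. Other work treats parallel queries~\cite{MS95}, quantum queries~\cite{C12}, periodic strings~\cite{AAGM20} and compressible strings~\cite{FPV21}. Fici, Prezza and Venturini~\cite{FPV21} use the fact that the oracle's answers form a code for $X$. So do we: our proof is an encoding argument in the sense of~\cite{MMR17}. In one step we pay for side information with random bits that the decoder later recovers, which is the ``bits back'' idea of~\cite{HC93}.

\medskip\noindent{\bf Notations.}
All words are binary and logarithms have base 2. We write $|S|$ for the length of $S$, and $\pre_i(S)$ and $\suf_i(S)$ for its first and last $i$ symbols. The complement of a symbol $y$ is $\overline y$. A \emph{Yes query} is a query that has been answered Yes, and a \emph{No query} is one that has been answered No. A \emph{point} of a string is a place between two adjacent symbols. Constants in $O(\cdot)$ are absolute in Sections 3--5, and $n$ is sufficiently large.

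\section{Phases and the Basic Algorithm}

A \emph{right phase} starts with the choice of a \emph{seed}, which is either empty or a substring of an earlier Yes query. Every query of the phase must have the current seed as a proper prefix, and a query answered Yes becomes the seed. A \emph{left phase} is defined in the same way with suffixes. The algorithm decides from the answers so far when to start a phase, with which seed and in which direction. This costs no query.

An empty seed allows any query, so every algorithm can be divided into phases. Only their number is restricted. The algorithm of~\cite{SS95} and the average-case algorithm of~\cite{ITT18} consist of one right phase, which includes the initial search, and one left phase. The randomized algorithm of~\cite{ITT18} needs $O(1)$ phases, plus $O(1)$ for each sampled position and each random test word.

Procedure {\sc Basic}$(S,V)$ of~\cite[Theorem 1]{ITT18} is given a substring $S$ and a nonsubstring $V$ of $X$, and finds $X$ with $n-|S|+|V|+1$ queries. It extends $S$ to the right, choosing its queries so that successive No answers spell out $V$, which reveals the right end. It then extends to the left. Combining it with the binary search of~\cite{SS95} and the random test word of~\cite{ITT18} gives the upper bound that we shall match.

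\begin{theorem}\label{thm:upper}
For $0<\delta<1$ there is a randomized algorithm with two phases that always outputs $X$ and, for every $X$, has overhead at most $\lceil\log\log(n/\delta)\rceil+3$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Let $s=\lceil\log\log(n/\delta)\rceil$ and query a uniformly random word $R$ of length $2^s$. The answer is Yes with probability at most $n2^{-2^s}\le\delta$. If it is No, a binary search with $s$ queries finds the longest prefix $S$ of $R$ that occurs in $X$. Call {\sc Basic}$(S,V)$, where $V$ is the next prefix of $R$. This takes $n+2$ more queries. If the answer is Yes, extend $R$ by zeros to length $n+1$ and search among the longer prefixes. Until the left extension begins, every query has the latest Yes query as a prefix.
\end{proof}

\section{A Long Random String}

Fix a power of two $m$ with $\log n\le m\le n^{1/500}$, and put
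\[
\lambda=\log m,\quad \tau=\lambda-7,\quad g=40\lambda,\quad W=m^3,\quad L=m^5,\quad K=m^{18},\quad T=m^{170}.
\]
Fix also a deterministic algorithm $A$. We may assume that it asks no query longer than $n$, and that it halts on answer sequences for which it is undefined. To simulate it, we make it run forever with at most $m$ phases. If it halts or is about to start phase $m+1$, it instead stays in its current phase and keeps asking for the seed extended by the symbol 1. (If it has no phase yet, it starts one.)

\begin{lemma}\label{lem:Y}
There is an integer $\theta$ with $m<\theta\le2m$ such that, with probability at least $4/5$, a uniformly random string $Y$ of length $2^\theta$ has the following properties.
\begin{itemize}
\item[(P0)] When $A$ is run on $Y$, each of its first $\tau$ queries is answered Yes exactly when its length is at most $\theta$.
\item[(P1)] For $s\le2m$, every substring of $Y$ of length $m^32^s$ contains every word of length $s$.
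\item[(P2)] For $s\le2m$, no word of length $s$ starts at more than $m^3$ out of any $2^s$ consecutive positions of $Y$.
\item[(P3)] No query that $A$ can ask in its first $T$ steps shares a substring of length $2T$ with $Y$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a word of length $s$. If $s>\theta$, it occurs in $Y$ with probability at most $2^{\theta-s}$. If $s\le\theta$, its number of occurrences has mean $\mu\ge2^{\theta-s-1}$. Two occurrences at distance $i<s$ have joint probability at most $2^{-s-i}$, so the variance is at most $3\mu$. By Chebyshev's inequality the word is absent with probability at most $6\cdot2^{s-\theta}$.

Thus a fixed query breaks the rule in (P0) with probability at most $6\cdot2^{-|s-\theta|}$, and these bounds sum to at most 18 over all $\theta$. The first $\tau$ levels of the decision tree hold fewer than $2^\tau$ queries. For some $\theta$ in the range, (P0) therefore fails with probability at most $18\cdot2^\tau/m<1/7$.

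For (P1) and (P2) there are $2^{O(m)}$ choices of a word and a position. A substring as in (P1) contains $m^22^{s-1}$ disjoint blocks of length $s$, and all of them differ from the word with probability at most $e^{-m^2/2}$. A violation of (P2) gives $i=m^2/2$ disjoint occurrences, which has probability at most $\binom{2^s}{i}2^{-si}\le1/i!$. Finally, (P3) fails with probability at most $2^T(n+T)2^\theta2^{-2T}$. These three properties together fail with probability $o(1)$.
\end{proof}

\section{The Adversary}

We first explain the idea. The adversary holds a string $Z$, initially $Y$, that agrees with all its answers. It also writes a \emph{code}, from which a decoder who knows $Z$ can recover the adversary's secret coins. If $A$ finished too quickly on the final $Z$, these coins could be compressed. An ordinary answer costs one bit of code. The first $\tau$ answers cost nothing by (P0). This saving is the source of the lower bound, and we have to keep it while $Z$ shrinks to length $n$.

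To shrink $Z$, we scan the symbols ahead of the seed, copy them to the code and delete them. We must stop before we destroy a Yes query, and the decoder must know where we stop. So we stop after reading about $k$ symbols that resemble an earlier query, where $k$ is somewhat less than $\log|Z|$. These symbols are now both in the code and in $Z$. We recover the double cost by letting $A$ discover them one at a time, with answers that the decoder can predict. The end of $Z$ is handled in the same way: we pretend that it is followed by the symbols that $A$ would infer from a run of No answers.

If $A$ does not cooperate, we abandon the attempt. Most stops are false alarms, and then the symbols can simply be deleted. Otherwise we hide them again at a random distance. Finally, if $A$ wastes many queries, we use that waste to pay for cutting $Z$ to length $n$ at once.

\medskip\noindent{\bf Terminology.}
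We describe right phases. Left phases are their mirror images. Let $N=|Z|$, let $N_{\min}$ be the least value of $N$ so far, and let
\[
k=\lfloor\log N_{\min}\rfloor-100\lambda .
\]
During a call of {\sc Round} or {\sc Finish} below, $N$ and $k$ keep their values from the start of the call.

A query is \emph{old} if it is a proper prefix of an earlier query of the same phase, and \emph{new} otherwise. A Yes to a new query is \emph{clean}. A No query of the current phase is \emph{pending} as long as the seed is a prefix of it. Nothing is pending just after a clean Yes.

The adversary \emph{records} every query asked while the seed is shorter than $L$. When a phase ends, it also records the last Yes query of that phase and the pending queries. A word is \emph{marked} if it occurs within the first $L$ or the last $L$ symbols of a recorded query. A point of $Z$ is \emph{busy} if it lies inside, or at an end of, an occurrence of a marked word of length $k+g$ or of a Yes query of length at least $L$.

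The seed $S$ is \emph{ready} if $|S|\ge L$, the word $\suf_{2k}(S)$ contains no marked word of length $k-1$, and $\suf_L(S)$ is not followed by a symbol in any recorded Yes query.

The adversary has \emph{public} coins, which the decoder sees, and \emph{secret} coins, which include $Y$. A \emph{pad} is a fresh uniformly random word drawn with secret coins. A \emph{tag} is a word $G\rho G$ of length $L$, where $G$ is the lexicographically first unmarked word of length $g$, and $\rho$ is a fresh uniformly random word drawn with public coins.

To \emph{dictate} a text, start with $F=S$. If the next query belongs to the same phase and equals $Fy$ for a symbol $y$, answer Yes exactly when $y$ is the next symbol of the text. Then append that next symbol to $F$ and repeat. Any other action of $A$ \emph{interrupts} the dictation. Dictated answers are not written to the code.

\medskip\noindent{\bf Procedure {\sc Main}.}
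Answer each query according to $Z$. After the first $\tau$ queries, append each answer to the code, and call {\sc Round} whenever such an answer is a clean Yes and the seed is ready. A \emph{stage} is a maximal sequence of consecutive coded queries in one phase with no round between them. Call {\sc Finish} instead of going on as soon as one of the following events occurs.
\begin{itemize}
\item[(E1)] In one stage, $2W$ successive new queries have been answered No. Old queries may come between them.
\item[(E2)] During $2W$ consecutive queries of one stage, the seed has grown by a substring, possibly empty, of a query asked before them.
\item[(E3)] Round number $m^{130}$ has ended.
\item[(E4)] For the $100W$-th time, a query that interrupted a dictation within the same phase has been answered.
\end{itemize}

\noindent{\bf Procedure {\sc Round}.}
\begin{enumerate}
\item Write $Z=\alpha\beta$, where $\alpha$ ends with the occurrence of the seed $S$. Draw a tag $\eta$.
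\item For each word $z$ of length $k$, define a word $\run(z)$ of length $k$ by simulating $A$. Imagine that $\eta z$ is dictated, and that afterwards each query $Fy$ is answered No and $\overline y$ is appended to $F$. Then $\run(z)$ consists of the first $k$ symbols appended in this way. If an interruption comes first, complete it with zeros.
\item Let $\beta^+=\beta\cdot\run(\suf_k(Z))$. For $p=0,1,2,\dots$ let $h=\suf_{2k}(\alpha\cdot\pre_p(\beta^+))$. Stop at the first $p$ for which
\begin{itemize}
\item[(a)] $\suf_{k-1}(h)$ is marked, or
\item[(b)] $p\ge k$ and $h=z\cdot\run(z)$ for some $z$, or
\item[(c)] $p=N+4L-n$.
\end{itemize}
Rule (b) holds at $p=|\beta^+|$, so the scan does stop. Append $\pre_p(\beta^+)$ to the code. Let $\beta'$ be the unread part of $\beta$, let $c=\suf_k(h)$, and let $f=\max\{0,p-|\beta|\}$ be the number of fictitious symbols read.
\item If (c) holds, call {\sc Abandon} with nothing dictated and end the simulation.
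\item Take the largest $e\le k$ such that $h$ ends with $z\cdot\pre_e(\run(z))$ for some $z$ of length $k$. Note that $e\ge f$. Let $h'=\suf_{k+e}(h)$ and dictate $\eta h'$.
\item If the dictation is completed, let $Z$ be $\alpha\eta h'\beta'$ without its last $f$ symbols. If it is interrupted, call {\sc Abandon} before {\sc Main} handles the interrupting action.
\end{enumerate}

\noindent{\bf Procedure {\sc Abandon}.}
Let $D$ be the part of the text dictated so far.
\begin{enumerate}
\item (\emph{Light case.}) Suppose that $f=0$ and no marked word of length $k+g$ starts at any of the first $k+1$ positions of $c\beta'$. Set $Z=\alpha D\xi\beta'$ with a pad $\xi$ of length $4L$, and return.
\item (\emph{Heavy case.}) Otherwise, let $\#$ be a placeholder. If $f=0$, put $Z^\circ=\alpha D\#c\beta'$ and $d=k$. If $f>0$, put $Z^\circ=\alpha D\#$ and $d=f$.
\item Let $\Delta=m^{95}2^k$. Take the leftmost interval of length $5\Delta$ inside $\alpha$ or $\beta'$ that is a substring of $Y$. Draw a public uniform residue $u$ modulo $\Delta$. Let $a$ be the position of $Z^\circ$ in the second fifth of this interval with $a\equiv u\pmod\Delta$. Let $\gamma$ be the interval that starts at $a$ and has a secret uniform length in $\{\Delta+1,\dots,2\Delta\}$.
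\item Draw pads $\xi_1,\xi_2,\xi_3$ of lengths $L,L,2L-d$. Obtain $Z$ from $Z^\circ$ by replacing $\gamma$ with $\xi_3$, and $\#$ with $\xi_1\gamma\xi_2$.
\item Write a \emph{note} containing the serial number of this call, $f$ and $\lfloor a/\Delta\rfloor$. If $f=0$, take an occurrence that violates the condition in step 1. Add to the note its offset from the start of $c$, and its rank among the occurrences of marked words of length $k+g$ in the new $Z$, counted from the start of $\gamma$.
\end{enumerate}

\noindent{\bf Procedure {\sc Finish}.}
Let $b=m^{305}$.
\begin{enumerate}
\item End the current phase. Fix one occurrence of the last Yes query of each phase that has one. These occurrences leave at most $m+1$ gaps in $Z$.
\item In each gap longer than $10b$, choose an interval whose end points are not busy and lie at distance between $b$ and $2b$ from the respective ends of the gap.
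\item Replace these intervals one by one with pads of length $L$, up to the first replacement that leaves length at most $n$. Shrink that last interval, keeping its end points non-busy, so that the resulting length is between $n-2b$ and $n$. Lengthen its pad to make the length exactly $n$.
\item Append the end points and contents of the replaced intervals to the code, and end the simulation.
\end{enumerate}

The length of $Z$ after a round is
\begin{equation}\label{eq:len}
N-p+|\eta h'|\quad\text{if it is completed},\qquad N-p+|D|+4L\quad\text{if it is abandoned}.
\end{equation}
Neither expression depends on $f$ or on whether the case is light. By rule (c), we always have $N\ge n-4L$, and the simulation ends with $N=n$. There are at most $m^{130}$ rounds and each adds $O(L)$ symbols. Hence
\begin{equation}\label{eq:k}
m^{100}2^k\le N<4m^{100}2^k,\qquad 2^k\ge m^{399},\qquad k+2g\le2m .
\end{equation}

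\section{Analysis of the Adversary}

Call a word of length at least $L$ a \emph{separator} if its prefix and suffix of length $g$ are unmarked, it contains no marked word of length $k$, and it is not a substring of a recorded query. The simulation \emph{fails} if one of the following happens.
\begin{itemize}
\item[(F1)] $Y$ violates one of (P0)--(P3).
\item[(F2)] A tag or pad is not a separator when it is drawn.
\item[(F3)] An end point of some $\gamma$ is busy in the string $Z$ from the start of its round.
\item[(F4)] Some word of length $L$ occurs twice in some $Z$.
\item[(F5)] Event (E4) occurs, and more than a third of its $100W$ queries were answered Yes without being a prefix of the word $F$ of the interrupted dictation.
\end{itemize}

Lemmas~\ref{lem:shape}, \ref{lem:cons} and~\ref{lem:count} concern the time before the first failure, and we prove them together by induction on time. In each proof we may thus assume that, up to the moment considered, $Z$ has agreed with the answers, fewer than $T$ queries have been asked, and at most $K$ words of each length are marked. These lemmas also show that every step of the procedures can be carried out.

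An \emph{epoch} is a maximal period within one phase that contains no call of {\sc Abandon}. By (E4) there are $O(m^3)$ epochs and $O(m^3)$ such calls. After a completed dictation, the next clean Yes of the phase has all of $F$ as a prefix, since a shorter Yes query would be a proper prefix of the last dictated query. So the rounds of an epoch move from left to right and never cut into each other's texts. Only the last of them can have $f>0$.

\begin{lemma}\label{lem:shape}
Before {\sc Finish} changes $Z$, the following hold.
\begin{itemize}
\item[(i)] Every Yes query has length at most $m^{301}$.
\item[(ii)] $Z$ is a concatenation of $O(m^3)$ \emph{segments}. Each is a substring of $Y$, a substring of an earlier Yes query, or a word of length at most $4L$.
\item[(iii)] Some segment is a substring of $Y$ of length at least $N/m^4$. In every round $p\le m^72^k$, and both before and after the round $Z$ contains every word of length $k+2g$.
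\item[(iv)] At most $b=m^{305}$ points of $Z$ are busy.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The string $Z$ consists of $O(m^{130})$ substrings of $Y$ and $O(m^{130}L)$ other symbols. A Yes query is a substring of some $Z$, extended by at most $2L$ dictated symbols. By (P3) its length is $O(m^{130}T)$.

(ii) During an epoch, $Z$ consists of a prefix of the epoch's initial string, a substring of the seed at the start of the latest round, at most $2L$ dictated symbols, and a suffix of the initial string. So an epoch adds $O(1)$ segments. The same is true of a call of {\sc Abandon}.

(iii) The segments that are not substrings of $Y$ have total length $O(m^{304})$, which gives the first claim. The first Yes query of length at least $L$ is recorded, so a marked word of length $k-1$ exists when a round starts. By (P1) and rule (a), the scan reads at most $m^32^k$ symbols of any segment taken from $Y$. Hence $p\le m^72^k$, and the new length is at least $N/2$. The last claim follows from (P1), because $N/(2m^4)\ge m^32^{k+2g}$.

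(iv) By (F4), the occurrences of Yes queries of length at least $L$ lie within at most $m$ intervals of length at most $m^{301}$. By (P2) and (\ref{eq:k}), the segments taken from $Y$ contain $O(Km^{63})$ occurrences of marked words of length $k+g$. The other such occurrences meet a segment of another kind or a segment boundary, and they account for $O(m^{304})$ points.
\end{proof}

The next lemma explains the role of tags and pads. An end of a word is \emph{safe} unless the word has $k+g$ symbols at that end and they form a marked word.

\begin{lemma}\label{lem:splice}
Consider $P_0\zeta_1P_1\cdots\zeta_sP_s$, where the $\zeta_i$ are separators and $P_1,\dots,P_{s-1}$ have length at least $k+g$. Suppose that every end of a $P_i$ that touches a separator is safe. Then every occurrence of a recorded query of length at least $k+2g$ lies inside one $P_i$.
\end{lemma}
\begin{proof}
Suppose that an occurrence meets $\zeta_i$. It cannot contain $\zeta_i$, so one of its ends, say the right one, lies in $\zeta_i$. The last $k+2g$ symbols of the query form a marked word. Fewer than $k$ of them lie in $\zeta_i$, since $\zeta_i$ contains no marked word of length $k$. In fact fewer than $g$ do, since $\pre_g(\zeta_i)$ is unmarked. So the $k+g$ symbols before $\zeta_i$ form a marked word, and the right end of $P_{i-1}$ is not safe.
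\end{proof}

\begin{lemma}\label{lem:cons}
After every round, and after {\sc Finish}, the string $Z$ agrees with all answers given so far.
\end{lemma}
\begin{proof}
We begin with two facts about a round. Since the seed is ready and $p$ is minimal, a marked word of length $k-1$ can occur in $h$ only as a suffix. Therefore
\begin{equation}\label{eq:h}
h\text{ contains no marked word of length }k.
\end{equation}
Next, take an occurrence in $\alpha\beta$ of a recorded Yes query of length at least $k$, and suppose that it is not inside $\alpha$. Let $i$ of its symbols lie in $\alpha$. If $i\ge L$, then $\suf_L(S)$ is followed by a symbol in this query. If $k-1\le i<L$, then $\suf_{k-1}(S)$ is marked. Both contradict readiness. So the first $k-1$ symbols of the occurrence end in $\beta$, and rule (a) stops the scan there at the latest. Thus
\begin{equation}\label{eq:keep}
f=0,\text{ and the occurrence starts within the last $k-1$ symbols of $h$ or later.}
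\end{equation}

\emph{Yes queries.} Recorded Yes queries shorter than $k+g$ occur in the new $Z$ by Lemma~\ref{lem:shape}(iii). By (\ref{eq:keep}), a longer one occurs in $\alpha$, or else $f=0$ and it occurs in $c\beta'$. A completed round keeps this occurrence. In the light case it cannot start in $c$, so it is kept. In the heavy case it is not cut, because the end points of $\gamma$ are not busy.

Every other Yes query is a substring of a recorded one or a prefix of $F$. After {\sc Abandon}, $F$ occurs in $Z$. After a completed round, $F$ occurs except for its last $f$ symbols. This is enough, since the last $e\ge f$ dictated answers were No by the definition of $\run$. Finally, {\sc Finish} keeps an occurrence of every Yes query by construction.

\emph{Recorded No queries.} They are absent from the old $Z$, so they are longer than $k+2g$ by (P1) and Lemma~\ref{lem:shape}(iii). The right end of $\alpha$ is safe by readiness. By (\ref{eq:h}), the left ends of $h'$, $h'\beta'$ and $c\beta'$ are safe, and $h'$ contains no recorded No query. A completed round produces $\alpha\eta$ followed by a suffix of the old $Z$, so Lemma~\ref{lem:splice} settles this case. Applied to $\alpha\eta h'$, the lemma also shows that $\alpha D$ contains no recorded No query.

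Moreover, the right end of $\alpha D$ is safe. Indeed, its last $k+g$ symbols contain either a copy of $G$ or $k$ consecutive symbols from one of $\suf_{2k}(S)$, $\eta$ and $h'$, and none of these words is marked. In the light case the left end of $\beta'$ is safe by definition. All other cuts in {\sc Abandon} and {\sc Finish} are made at non-busy points, which gives safe ends, and the parts between pads are longer than $k+g$. So Lemma~\ref{lem:splice} applies again.

\emph{Other No queries.} Such a query starts with a seed $S_0$ of length at least $L$, and $S_0$ occurs only once in the new $Z$. If the query was dictated in this round, its last symbol differs from the text, so it is absent. Otherwise it has stopped being pending, because a round starts at a clean Yes and queries pending at the end of a phase are recorded. It then differs at some position from a later seed that extends $S_0$ and occurs in $Z$. So it is absent as well.
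\end{proof}

\begin{lemma}\label{lem:count}
At most $K$ words of each length are marked, and the simulation ends after fewer than $T$ queries.
\end{lemma}
\begin{proof}
During consecutive old queries, the seed grows by a substring of a query asked before them. By (E1) and (E2), a stage therefore has at most $5W^2$ consecutive queries without a clean Yes. Each Yes lengthens the seed, so a phase has $O(LW^2)$ queries while its seed is shorter than $L$. The queries pending at the end of a phase were asked after its last clean Yes, and there are $O(W^2+L)$ of them. Hence $O(m^{12})$ queries are recorded in total, and $O(m^{17})\le K$ words of each length are marked.

Now fix a stage. During it $Z$ does not change. We count its clean Yes answers after which the seed is not ready. At most $L$ of them leave the seed shorter than $L$. After that the marked words are fixed, and the seed has a unique occurrence whose right end moves to the right. By (E2), at most $2W$ Yes queries of the stage can end inside one occurrence of a substring of a query asked before the stage.

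If $\suf_L(S)$ is followed by a symbol in a recorded Yes query, then the seed ends inside the occurrence of the last Yes query of an earlier phase. This happens at most $2Wm$ times. It remains to count the times when $\suf_{2k}(S)$ contains a marked word of length $k-1$. We do so according to the segment in which the seed ends. A short segment contributes at most $4L$, and a substring of an earlier Yes query contributes at most $2W$. The seed covers fewer than $2T\le2^{k-1}$ symbols of a segment taken from $Y$, by (P3). By (P2) such a segment contributes at most $2k(Km^3+1)$. Summing over the segments gives $O(m^{25})$.

A stage thus has $O(m^{31})$ queries. There are $O(m^{130})$ stages, and each round has at most $2L$ queries. The total is $O(m^{161})<T$.
\end{proof}

\begin{lemma}\label{lem:prob}
The simulation fails with probability less than $1/2$.
\end{lemma}
\begin{proof}
We bound the probability that each kind of failure is the first one. For (F1) it is at most $1/5$.

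A pad has length between $L$ and $m^{306}$, so it is not a separator with probability at most
\[
2K2^{-g}+m^{306}K2^{-k}+T(n+T)2^{-L}\le m^{-21}.
\]
For a tag the bound is $LK2^{g-k}+T(n+T)2^{2g-L}\le m^{-300}$. There are $O(m^3)$ pads and at most $m^{130}$ tags, so (F2) has probability $o(1)$.

The left end point of $\gamma$ is uniform among $\Delta$ points, and so is the right one given the left. By Lemma~\ref{lem:shape}(iv), (F3) has probability $O(m^3b/\Delta)=o(1)$.

A query counted in (E4) starts with a seed of length at least $L$. If it is answered Yes and is not a prefix of $F$, then it is $Fw$ with $|w|\ge2$, and $w$ agrees with the first two symbols of a pad drawn after the query was chosen. This has conditional probability at most $1/4$. By the Chernoff bound, (F5) has probability $e^{-\Omega(W)}$.

For (F4), regard $Y$, the pads and the middle parts of the tags as prefixes of at most $T$ independent random \emph{sources} of length $2^{2m}$. Every $Z$ is a concatenation of \emph{pieces} of two kinds: pairwise disjoint intervals of the sources, and copies of $G$ or of parts of some $h$. The copies have length $O(m)$.

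Consider the largest number of pieces met by a window of length $L$ in $Z$. Within an epoch, the surviving intervals of the initial string are separated by whole tags, so a window meets at most one of these intervals. This number therefore grows by $O(1)$ per epoch. Pads have length at least $L$, so it also grows by $O(1)$ in a call of {\sc Abandon} or {\sc Finish}. It is thus always $O(m^3)$.

Describe a window by the lengths of its pieces and the locations of its source intervals. There are $2^{O(m^4)}$ descriptions. If two different windows of one $Z$ are equal, their descriptions give $L-O(m^4)$ equations, each between two distinct source symbols. Every symbol appears in at most two equations, so a third of the equations involve pairwise disjoint pairs. For a fixed pair of descriptions, they all hold with probability at most $2^{-L/4}$. Since $L=m^5$, a union bound shows that (F4) has probability $o(1)$.
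\end{proof}

We now turn to the length of the code. The next lemma pays for {\sc Finish}.

\begin{lemma}\label{lem:save}
Suppose that there is no failure and one of (E1)--(E4) occurs. Then the code can be shortened by at least $W$ bits, for a decoder who replays the queries and answers.
\end{lemma}
\begin{proof}
For (E1), give the time of the first of the $2W$ queries and omit their answers. For (E2), give also the word $w$ by which the seed grows, using the number of an earlier query and two positions in it. If $S$ is the seed before these $2W$ queries, each of them is answered Yes exactly when it is a prefix of $Sw$. Both cases save $2W-O(m)$ bits.

For (E4), a query that is a prefix of $F$ is answered Yes. So it suffices to give the set of the other Yes answers among the $100W$. As (F5) does not occur, this set contains at most a third of them. It can be written in $92W$ bits, which saves $8W$.

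For (E3), call a round \emph{cheap} if rule (b) holds at its stop and $p<2^{k-4}$. The last $k$ symbols read in such a round are determined by the preceding text. Writing $p$ in their place saves 4 bits. We spend one bit per round to say whether it is cheap. It is then enough to show that at least half of the $m^{130}$ rounds are cheap.

Fix an epoch and a value of $k$; there are $O(m^4)$ such pairs. Let $Z_0$ be the string at the start of the first corresponding round. Apart from the last one, these rounds read disjoint intervals of $Z_0$. By (\ref{eq:k}), $O(m^{100})$ of them have $p\ge2^{k-4}$. A completed round keeps the last $k$ symbols of $h$, so the rounds that stop by rule (a) do so at distinct occurrences in $Z_0$ of marked words of length $k-1$. By (P2), $O(Km^{103})$ such occurrences lie inside segments taken from $Y$. Only $O(m^3L)$ meet a short segment or a segment boundary. By (F4), every remaining segment lies in the occurrence of the seed or of a recorded Yes query. By (\ref{eq:keep}), a scan can stop only within the first $k$ symbols of such a segment. Altogether $O(m^{125})$ rounds are not cheap.
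\end{proof}

\begin{lemma}\label{lem:code}
Suppose that the simulation ends without failure, after $t$ answers, with final string $X$, having used $r$ secret bits. Then there is a self-delimiting message of at most $r+t-n-\tau+2$ bits with the following property. The message and the public coins determine the $t$ answers, and together with $X$ they determine all $r$ secret bits.
\end{lemma}
\begin{proof}
The message consists of one bit saying whether {\sc Finish} was called, the code, and the notes. Each note is preceded by a 1 and the list ends with a 0. If {\sc Finish} was called, we name the event and shorten the code by Lemma~\ref{lem:save}.

\emph{Decoding.} The decoder first replays the simulation. It gets the first $\tau$ answers from (P0), and it follows $N$ and $k$ by (\ref{eq:len}). It can compute the marked words, the tags and the function $\run$, and it can test readiness and (E1)--(E4). So it knows when each round starts, where the scanned symbols end in the code, and what is dictated.

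Given $X$, it then undoes the changes to $Z$ in reverse order. The code describes {\sc Finish} explicitly. For a round, the decoder locates the seed $S$, which occurs only once. If the round was completed, $f$ is the number of symbols of $h'$ missing at the end of $Z$. If it was abandoned and has no note, then $f=0$ and $D$ is followed by a pad of length $4L$. If it has a note, then $\gamma$ starts $L$ symbols after $D$. It ends $L$ symbols before the end of $Z$ when $f>0$. When $f=0$ it ends $L$ symbols before $c$, which is located by the rank and the offset. The note and $u$ give $a$, so $\gamma$ can be put back in place of $\xi_3$. In every case the decoder obtains $\alpha$, $\beta'$, $f$ and the secret bits drawn in the round. With the scanned symbols it rebuilds the earlier $Z$. In the end it reaches $Y$.

\emph{Length.} In a note, the rank is at most $Km^3\cdot2\Delta/2^{k+g}+2L\le m^{77}$ by (P2). The serial number, $f$, $\lfloor a/\Delta\rfloor$ and the offset fit into $4\lambda$, $2\lambda$, $6\lambda$ and $2\lambda$ bits. So a note and its leading bit take at most $92\lambda$ bits.

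During the simulation, let $t$ and $r$ denote the current counts, and let $\ell$ be the length of the code and the notes. Consider the balance
\[
B=t+r-\ell-N .
\]
It starts at 0 and equals $\tau$ after the first $\tau$ answers. A coded answer does not change it. By (\ref{eq:len}), a completed round changes it by
\[
|\eta h'|-p-(|\eta h'|-p)=0,
\]
and a round abandoned in the light case changes it by
\[
|D|+4L-p-(|D|+4L-p)=0 .
\]
In the heavy case the pads have $d\le k$ fewer bits and a note is written, but the length of $\gamma$ supplies $\log\Delta=k+95\lambda$ secret bits. So $B$ does not decrease. In {\sc Finish}, the deleted symbols move from $Z$ to the code, and the pads add equally to $r$ and $N$. The only loss is $O(m^2)$ bits for the end points and the name of the event, and Lemma~\ref{lem:save} saves $W=m^3$.

At the end $B\ge\tau$ and $N=n$, so $\ell\le r+t-n-\tau$. The message has two further bits.
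\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large and let $m$ be a power of two with $\log n\le m\le n^{1/500}$. Every deterministic algorithm fails, for more than a $2^{-m^{170}}$ fraction of the strings $X\in\{0,1\}^n$, to output $X$ within $m$ phases and $n+\log m-17$ queries.
\end{theorem}
\begin{proof}
Let $H$ be the set of strings on which the algorithm fails, and suppose that $|H|\le2^{n-T}$. The query budget is $n+\tau-10$. Run the adversary, reading its secret coins from one infinite random sequence. If there is no failure, the $t$ answers are correct for the final string $X$ by Lemma~\ref{lem:cons}.

Extend the message of Lemma~\ref{lem:code} by one bit saying whether $X\in H$. If $X\notin H$, add the remaining answers that the original algorithm receives on $X$, if any. There are at most $n+\tau-10-t$ of them, and they determine its output $X$. If $X\in H$, add the index of $X$ in $H$, which takes $n-T\le n+\tau-10-t$ bits. The whole message is self-delimiting, determines the first $r$ secret bits, and has length at most
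\[
(r+t-n-\tau+2)+1+(n+\tau-10-t)=r-7 .
\]

Fix the public coins. A message of length $i$ that specifies at least $i+7$ initial secret bits is correct with probability at most $2^{-i-7}$. By Kraft's inequality, a correct message of this kind exists with probability at most $2^{-7}$. This contradicts Lemma~\ref{lem:prob}.
\end{proof}

\begin{theorem}\label{thm:trade}
Let $n$ be sufficiently large.
\begin{itemize}
\item[(i)] A correct deterministic algorithm with at most $n^{1/500}/2$ phases on every input asks more than $n+\frac1{500}\log n-18$ queries on some input.
\item[(ii)] Let $0<\delta<1$ and $\mu=\min\{(\log(1/\delta))^{1/170},\,n^{1/500}\}$, and assume $\mu\ge2\log n$. Suppose that, for every $X$, a randomized algorithm outputs $X$ within $\mu/2$ phases and $n+s$ queries with probability at least $1-\delta$. Then $s>\log\mu-18$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), apply Theorem~\ref{thm:main} with the largest power of two $m\le n^{1/500}$. For (ii), take the largest power of two $m\le\mu$, and suppose that $s\le\log m-17$. For every setting of its coins, the algorithm then fails on more than a $2^{-m^{170}}\ge\delta$ fraction of the inputs. By averaging, it fails on some input with probability more than $\delta$. Hence $s>\log m-17>\log\mu-18$.
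\end{proof}

If $(\log n)^{171}\le\log(1/\delta)\le n$, then $\mu/\log n$ tends to infinity and $\log\mu\ge\frac1{500}\log\log(1/\delta)$. In this range, Theorems~\ref{thm:upper} and~\ref{thm:trade} show that the optimal overhead with $O(\log n)$ phases is $\Theta(\log\log(1/\delta))$.

\section{Final Remarks}

The bound on the number of phases is used in two ways. It keeps the marked words few, so that most of $Z$ can be cut out. It also ensures that only one end moves for long periods, so that $\run(z)$ can be computed in advance. Our argument does not cover an algorithm that collects nearly $n$ seeds, or one that keeps alternating between two ends, and algorithms with many phases may well do better. Theorem~\ref{thm:trade} shows that any deterministic algorithm with overhead $o(\log n)$ must have $n^{\Omega(1)}$ phases.

Two questions remain even for algorithms with few phases. We have not optimized the exponents, and the best coefficient of $\log n$ in the deterministic overhead is unknown. Also, our lower bound starts only at quasi-polynomially small failure probabilities. It leaves open whether one fixed constant overhead can be achieved with probability $1-o(1)$.

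\end{document}
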